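\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\overline{\mathcal{X}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Optimal-Order Estimation of Equilibria of\\
Large Polyhedral Congestion Games with Quadratic Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational Nash equilibria of a congestion game with many heterogeneous players can be estimated from an auxiliary game with $N$ populations. When the populations come from clustering, the known error bound is the square root of the cluster radius, and it can decay as slowly as $N^{-1/(2T)}$ for $T$ resources. We study games whose action sets are polytopes with a common constraint matrix. For isotropic quadratic utilities, we select $N$ weighted players such that, for all convex nondecreasing costs and all polyhedral coupling constraints, the error per player is $O(N^{-1-1/T})$ plus the usual gap between Nash and Wardrop equilibria. For simplex action sets, no auxiliary game of the same class, chosen independently of the costs, achieves a better order. With arbitrary convex coupling constraints, we obtain $O(N^{-1/2-1/T})$ for the average profile. With linear or logarithmic utilities, strongly increasing costs and polyhedral coupling constraints, we obtain $N^{-1}$ up to logarithms for that profile. The constants depend on the constraint matrices and on the scale of the data. The players need not resemble one another, and no interior feasible profile is required.
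\end{abstract}

\section{Introduction}

\paragraph{Motivation}
An operator who sets tariffs or capacities in a network has to predict how its users will react, often for many candidate decisions. In a splittable congestion game with $I$ players and $T$ resources, each prediction is a variational inequality in dimension $IT$. It is therefore useful to replace the players, once and for all, by $N\ll I$ populations.

Wan, Jacquot, Beaude and Oudjane \cite{WJBO} do so by merging similar players. Their main theorem compares the aggregate profile $X$ of a variational Nash equilibrium (VNE) with the aggregate profile $\hat X$ of a symmetric variational Wardrop equilibrium (SVWE) of the reduced game:
\begin{equation}\label{eq:old}
\|\hat X-X\|\le\sqrt{\frac{2M}{\beta}\Big(\frac{3B_f}{\rho}\,\bar\delta+\bar\lambda\Big)}+M\sqrt{\frac{2TC}{\beta I}}\qquad\text{if }\bar\delta<\rho/2 .
\end{equation}
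Here $M/I$ bounds the actions, $B_f$ bounds the marginal costs, the slopes of the resource costs lie in $[\beta,C]$, and $\rho$ measures how interior a feasible profile can be. The numbers $\bar\delta$ and $\bar\lambda$ are the radii of the clusters, in terms of action sets and of utility gradients. A similar bound holds for individual actions when utilities are strongly concave.

The first term of \eqref{eq:old} suffers from the dimension. If the players fill a $d$-dimensional family, $N$ clusters have radius of order $N^{-1/d}$, and an accuracy $\eps$ per player is guaranteed only for $N$ of order $\eps^{-2d}$. We show that $O(\eps^{-T/(T+1)})$ populations suffice for the polyhedral and quadratic games to which \cite{WJBO} applies its theorem, whatever $d$ is. To this end we approximate the total demand as a function of prices, rather than each player.

\paragraph{Related works}
The distance between Nash and Wardrop equilibria under coupling constraints was bounded by Paccagnan et al.\ \cite{PGPKL}. The journal version \cite{JWBO} of \cite{WJBO} treats aggregative games and sharpens the Nash--Wardrop term in the strongly monotone case. Its clustering term is still the square root of the radii. Cont and Hu \cite{CH} bound exploitability in terms of the heterogeneity within groups. Arvis et al.\ \cite{ABGGG} aggregate the feasible sets of electric vehicles, either exactly or with a quantization error. Equilibria depend on the utilities as well.

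Our problem is also one of positive quadrature. For mixtures of piecewise linear ridge functions with arbitrary directions in $\R^T$, the best uniform rate is $N^{-1/2-3/(2T)}$, up to logarithms; see Siegel \cite{Siegel} and the work on zonoids cited there. For indicators of boxes, and of polytopes with fixed normals, discrepancy theory gives $N^{-1}$ up to logarithms \cite{Matousek,ABN}. This gain from fixed normals is the phenomenon that we exploit.

Several of our tools are classical: moment matching by Carath\'eodory's theorem (see e.g.\ \cite{LL}), the adaptive dyadic partitions of Birman and Solomyak \cite{BS}, and range trees \cite{Bentley}. The way we share accuracy between scales to avoid logarithms is inspired by sparse grids \cite{BG}. Our stability lemma adapts the conformal decomposition argument of \cite{CGST,HS}, which is used for block-structured programs in \cite{HKW}.

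\paragraph{Main contributions}
Throughout, the action sets are polytopes with a common constraint matrix.
\begin{itemize}
\item For isotropic quadratic utilities, $N$ weighted players reproduce the aggregate action set exactly, and the average demand within $O(N^{-1-1/T})$ at every price (Thm.~\ref{th:weights}). The key step is a quadrature lemma for translates of a piecewise polynomial kernel, valid for arbitrary finitely supported measures (Lemma~\ref{lm:quad}).
\item For these utilities, the first term of \eqref{eq:old} is replaced, per player, by $O(N^{-1-1/T})$ under polyhedral coupling constraints and by $O(N^{-1/2-1/T})$ under convex ones (Thm.~\ref{th:main}). These terms involve neither $\rho$, nor $\bar\delta$, nor $\bar\lambda$, nor the resource costs.
\item If linear and logarithmic utilities are also allowed, the rate is $N^{-1}$ up to logarithms, for strongly increasing costs and polyhedral coupling constraints (Thm.~\ref{th:main}). All the explicit forms of action sets and utilities given in \cite{WJBO} are thus covered.
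\item The exponents $1+1/T$ and $1$ are optimal in the worst case, among auxiliary games of the same class that do not depend on the costs (Thm.~\ref{th:lower}).
\end{itemize}
The bound \eqref{eq:old} also applies to general convex action sets and concave utilities, about which we make no claim.

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:approx} builds the auxiliary game and states the upper and lower bounds, and Sec.~\ref{sec:ev} specializes them to electric vehicle charging. The proofs are in the appendices.

\section{Polyhedral Congestion Games with Coupling Constraints}\label{sec:model}

\subsection{Model and equilibria}

Each player $i\in\{1,\dots,I\}$ chooses $x_i\in\X_i\subset\R^T_+$. With $X=\sum_ix_i$ and $c(X)=(c_t(X_t))_{t\le T}$, she pays $\ip{x_i}{c(X)}-u_i(x_i)$. A profile is \emph{feasible} if $X$ belongs to the coupling set $A$. We call this game $\G(A)$ and write $\Xs=\sum_i\X_i$. Norms are Euclidean unless indicated, and $\one=(1,\dots,1)$.

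\begin{assumption}\label{as}~

(1) For one matrix $B$, each $\X_i=\{x:Bx\le b_i\}$ is a nonempty bounded subset of $\R^T_+$.

(2) Each utility is \emph{quadratic}, $u_i(x)=-\frac{\alpha_i}{2}\|x-y_i\|^2$ with $\alpha_i>0$; or \emph{linear}, $u_i(x)=\ip{\gamma_i}{x}$; or \emph{logarithmic}, $u_i(x)=\omega_i\log(1+\one^\top x)$ with $\omega_i>0$.

(3) Each $c_t$ is convex and nondecreasing on an open interval containing $\R_+$.

(4) The set $A$ is closed and convex, and it meets $\Xs$.
\end{assumption}

Item (1) allows individual bounds, fixed or elastic demands, and bounded flows in a common network with individual origins and destinations. The sets $\X_i$ may have different dimensions. The costs need not be differentiable.

Let $m=\max_i\max_{x\in\X_i}\|x\|$ and $M=Im$. Let $C$ bound the subgradients of $c_t$ at $X_t$, for all $t$ and $X\in\Xs$. Let $\beta\ge0$ be such that $c_t(a)-c_t(a')\ge\beta(a-a')$ for all $t$ and $a\ge a'\ge0$. When all utilities are quadratic, we put
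\[
S=\sum_i\frac1{\alpha_i},\qquad\text{and we fix }L>0\text{ with }\|\nabla u_i\|\le L\text{ on }\X_i\text{ for all }i .
\]

\begin{definition}[VNE]
A feasible profile $x$ is a VNE if there are $a_{i,t}\in\partial c_t(X_t)$ such that
\begin{equation}\label{eq:vne}
\sum_i\ip{c(X)+(a_{i,t}x_{i,t})_t-\nabla u_i(x_i)}{z_i-x_i}\ge0\quad\text{for every feasible }z .
\end{equation}
\end{definition}
This is the notion used in \cite[Sec.~II]{WJBO}, where existence is shown.

\begin{definition}[SVWE]
A \emph{population game} has finitely many populations $n$, each with a real mass $w_n>0$, an action set $\X_n$ and a utility $u_n$ as in Asm.~\ref{as}. A profile $\hat x\in\prod_n\X_n$ is feasible if $\hat X=\sum_nw_n\hat x_n\in A$. It is an SVWE if, in addition,
\begin{equation}\label{eq:svwe}
\sum_nw_n\ip{c(\hat X)-\nabla u_n(\hat x_n)}{z_n-\hat x_n}\ge0\quad\text{for every feasible }z .
\end{equation}
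For $w\in\R^I_+$, the game $\G^w(A)$ has one population of mass $w_i$, with the data of player $i$, for each $i$ such that $w_i>0$. We write $\G'(A)$ when all $w_i=1$.
\end{definition}

Put $\Psi(Y)=\sum_t\int_0^{Y_t}c_t$. Condition \eqref{eq:svwe} says that $\hat x$ minimizes the convex potential $\Psi(\hat X)-\sum_nw_nu_n(\hat x_n)$ over the feasible profiles. Hence an SVWE exists as soon as a feasible profile does. It is unique for quadratic utilities, and its aggregate profile is unique if $\beta>0$.

\subsection{Prices and demands}

The \emph{surplus} and the \emph{demand} of player $i$ at a price $p\in\R^T$ are
\[
h_i(p)=\max_{x\in\X_i}\{u_i(x)-\ip px\},\qquad D_i(p)=\operatorname*{argmax}_{x\in\X_i}\{u_i(x)-\ip px\}.
\]
We set $h=\sum_ih_i$, $h^w=\sum_iw_ih_i$, $D=\sum_iD_i$ and $D^w=\sum_iw_iD_i$. For a quadratic player, $D_i(p)=-\nabla h_i(p)$ is a single point, the projection of $y_i-p/\alpha_i$ on $\X_i$.

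A \emph{price of the SVWE} $\hat x$ is a vector $\hat p$ such that $\hat x_n\in D_n(\hat p)$ for all $n$, and $\hat p-c(\hat X)$ lies in the normal cone of $A$ at $\hat X$. By the calculus of normal cones \cite[Thms.~23.8 and 23.9]{Rock}, such a price exists if $A$ is a polyhedron, or if the relative interior of $A$ meets $\sum_nw_n\X_n$. By convexity of $\Psi$, it satisfies
\begin{equation}\label{eq:price}
\Psi(Y)-\Psi(\hat X)\ge\ip{\hat p}{Y-\hat X}\quad\text{for all }Y\in A\cap\R^T_+ .
\end{equation}

\section{Approximating VNEs with $N$ Populations}\label{sec:approx}

\subsection{From VNE to SVWE}

The first step removes the influence of each player on the costs. Up to the form of the constants, it is known \cite{PGPKL,WJBO,JWBO}.

\begin{proposition}[SVWE of $\G'(A)$ is close to VNE]\label{pr:nash}
Under Asm.~\ref{as}, let $x$ be a VNE of $\G(A)$ and $x^*$ an SVWE of $\G'(A)$.

(1) If all utilities are quadratic, then $\sum_i\alpha_i\|x_i-x_i^*\|^2\le C^2m^2S$ and $\sum_i\|x_i-x_i^*\|\le CmS$.

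(2) If $\beta>0$, then $\|X-X^*\|\le\frac M2\sqrt{C/(\beta I)}$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:nash}.\end{proof}

\subsection{Selection of populations}

The second step finds a sparse $w$ for which $D^w$ is close to $D$. A quadratic player may have many more than $T$ parameters. However, her surplus splits into translates of finitely many fixed functions, and a translate has only $T$ parameters.

\begin{definition}
Let $s\in\{1,2\}$. A \emph{conic spline of degree $s$} on $\R^d$ is a real function of class $C^{s-1}$ that agrees with a homogeneous polynomial of degree $s$ on each chamber of a finite arrangement of hyperplanes through the origin. For $d=0$, it is the zero function.
\end{definition}

For a set $J$ of rows of $B$, let $B_J$ be the corresponding submatrix, and put
\[
\psi_J(q)=(-1)^{T-\rank B_J}\dist^2\big(q,\{z:B_Jz\ge0\}\big).
\]
The squared distance to a polyhedral cone is $C^1$, and it is a quadratic form on the sum of each face and its normal cone. So $\psi_J$ is a conic spline of degree $2$, and its partial derivatives are conic splines of degree $1$.

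\begin{lemma}[Conic expansion]\label{lm:cones}
For each quadratic player $i$, there are a family $\J_i$ of sets of rows of $B$ and points $v_{i,J}\in\nabla u_i(\X_i)$ such that, for all $p\in\R^T$,
\begin{equation}\label{eq:exp}
h_i(p)=-\ip p{y_i}+\frac1{2\alpha_i}\Big(\|p\|^2-\sum_{J\in\J_i}\psi_J(p-v_{i,J})\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:cones}.\end{proof}

The next lemma controls all the translates of a conic spline by a few linear equations.

\begin{lemma}[Quadrature]\label{lm:quad}
Let $\psi$ be a conic spline of degree $s$ on $\R^d$. There is a constant $K_\psi$ with the following property. Let $\eps,\ell>0$, and let $\mu$ be a nonnegative measure of mass $|\mu|$ whose support is finite and has diameter at most $\ell$. Then there is a family of at most
\[
K_\psi\Big(1+\big(|\mu|\ell^s/\eps\big)^{d/(d+s)}\Big)
\]
test functions such that every nonnegative measure $\nu$ on the support of $\mu$ that gives them the same integrals as $\mu$ satisfies
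\[
\sup_{q\in\R^d}\Big|\int\psi(q-v)\,\mathrm d(\mu-\nu)(v)\Big|\le\eps .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:quad}.\end{proof}

We can now select the populations. Below, $d_H$ is the Hausdorff distance.

\begin{theorem}[$N$ weighted players reproduce the demand]\label{th:weights}
There are constants $N_0\ge3$ and $K$, depending only on $B$, such that the following holds under Asm.~\ref{as}(1)--(2) for every $N\ge N_0$. In each of the two cases below, there is $w\in\R^I_+$ with at most $N$ nonzero entries, with $\sum_iw_i=I$ and $\sum_iw_i\X_i=\Xs$, which satisfies the stated bounds for all $p\in\R^T$.

(1) If all utilities are quadratic:
\[
\|D(p)-D^w(p)\|\le KSL\,N^{-1-1/T},\qquad|h(p)-h^w(p)|\le KSL^2N^{-1-2/T}.
\]

(2) For any mixture of quadratic, linear and logarithmic utilities:
\[
d_H\big(D(p),D^w(p)\big)\le KM(\log N)^K/N .
\]
\end{theorem}
\begin{proof}See Appendices~\ref{ap:w1} and~\ref{ap:w2}.\end{proof}

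The vector $w$ is any vertex of a polytope defined by $w\ge0$ and at most $N$ linear equations, which are described in the proofs. It depends on neither $c$ nor $A$.

It remains to turn an error in demand into an error in equilibrium. Under polyhedral coupling constraints, this loses only a constant factor, which does not depend on the number of players.

\begin{lemma}[Stability]\label{lm:stab}
Under Asm.~\ref{as}, let $A=\{Y:EY\le e\}$. There is a constant $\kappa$, depending only on $B$ and $E$, with the following property. If $\hat x$ is an SVWE of $\G^w(A)$ with price $\hat p$, and $\tilde x_i\in D_i(\hat p)$ for all $i\le I$, then some SVWE $x^*$ of $\G'(A)$ satisfies
\[
\|\hat X-X^*\|+\sum_i\|\tilde x_i-x^*_i\|\le\kappa\,\Big\|\sum_i\tilde x_i-\hat X\Big\| .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:stab}.\end{proof}

\subsection{Combining the steps to estimate a VNE of $\G(A)$}

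The aggregate profile is estimated by $\hat X$. For quadratic utilities, the action of every player, selected or not, is estimated by her demand $\tilde x_i=D_i(\hat p)$ at a price $\hat p$ of the auxiliary equilibrium. This estimate belongs to $\X_i$.

\begin{theorem}[SVWE of $\G^w(A)$ is close to VNEs of $\G(A)$]\label{th:main}
Suppose that Asm.~\ref{as}(1)--(2) holds and that $N\ge N_0$. Take $w$ from Thm.~\ref{th:weights}(1) in cases (1) and (2) below, and from Thm.~\ref{th:weights}(2) in case (3). Then, for all $c$ and $A$ satisfying Asm.~\ref{as}(3)--(4), the game $\G^w(A)$ has an SVWE. Every such SVWE $\hat x$ and every VNE $x$ of $\G(A)$ satisfy the following.

(1) If all utilities are quadratic and $A=\{Y:EY\le e\}$, then
\[
\max\Big\{\|\hat X-X\|,\ \sum_i\|\tilde x_i-x_i\|\Big\}\le S\big(\kappa KL\,N^{-1-1/T}+Cm\big).
\]

(2) If all utilities are quadratic, and $\Theta=2\sqrt K\,L\,N^{-1/2-1/T}+Cm$, then
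\[
\|\hat X-X\|\le S\,\Theta .
\]
If moreover $\hat x$ has a price, then $\sum_i\alpha_i\|\tilde x_i-x_i\|^2\le S\,\Theta^2$.

(3) If $\beta>0$ and $A=\{Y:EY\le e\}$, then, for any mixture of the three utilities,
\[
\|\hat X-X\|\le\kappa KM\frac{(\log N)^K}{N}+\frac M2\sqrt{\frac C{\beta I}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

To compare with \eqref{eq:old}, consider the usual large-game scaling. The costs are fixed functions of $X/I$, so that $C$ is of order $1/I$, and so is $\beta$ when it is positive. The quantities $m$, $L$ and $S/I$ stay bounded. The bounds on $\|\hat X-X\|/I$ then have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Result & Utilities & Coupling set & Order\\
\hline
\cite{WJBO} & concave, with $\beta>0$ & convex & $(\bar\delta/\rho+\bar\lambda)^{1/2}+I^{-1/2}$\\
\cite{JWBO} & strongly concave & convex & $(\bar\delta/\rho+\bar\lambda)^{1/2}+I^{-1}$\\
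Thm.~\ref{th:main}(1) & quadratic & polyhedral & $N^{-1-1/T}+I^{-1}$\\
Thm.~\ref{th:main}(2) & quadratic & convex & $N^{-1/2-1/T}+I^{-1}$\\
Thm.~\ref{th:main}(3) & as in Asm.~\ref{as}, with $\beta>0$ & polyhedral & $(\log N)^KN^{-1}+I^{-1/2}$\\
\hline
\end{tabular}
\end{center}

\subsection{Optimality of the rates}

An auxiliary game that may depend on the costs can simply encode the equilibrium in one population. A lower bound is meaningful for auxiliary games chosen from the players alone, as they are here and in \cite{WJBO}. In the next theorem, the populations need not be copies of original players.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $A=\R^T$.

(1) For every $T\ge1$ and every matrix $B'$ with $T$ columns, there is $\gamma>0$ with the following property. For every $N\ge1$, there are arbitrarily large sets of $I$ quadratic players with
\[
\X_i=\{x\ge0:\one^\top x\le1\},\qquad\alpha_i=1,\qquad y_i\in[0,2]^T,
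\]
such that, for any $N$ quadratic populations with constraint matrix $B'$, there are affine costs of slope $1/I$ for which every VNE satisfies
\[
\|\hat X-X\|\ge\gamma\,I\,N^{-1-1/T}-1 .
\]

(2) Let $T=1$, $\X_i=[0,1]$ and $u_i(x)=ix/I$. For any $N$ populations with linear utilities, there is an affine cost of slope $1/I$ for which every VNE satisfies $|\hat X-X|\ge I/(16N)-\sqrt I$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

In the games of part (1), Thm.~\ref{th:main}(1) gives the matching upper bound $O(IN^{-1-1/T})+1$. The points $y_i$ of these games form a grid with more than $N$ points and a spacing of order $N^{-1/T}$. Every clustering into $N$ groups therefore has $\bar\lambda$ at least of order $N^{-1/T}$, and the right-hand side of \eqref{eq:old} is at least of order $IN^{-1/(2T)}$.

\section{Application to Electric Vehicle Charging}\label{sec:ev}

In the charging model of \cite[Sec.~IV]{WJBO}, there are $T=24$ periods and
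\[
\X_i=\{x:\one^\top x=m_i,\ \underline x_i\le x\le\overline x_i\},\qquad u_i(x)=-\omega_i\|x-y_i\|^2,
\]
with $m_i\le30$ and $\omega_i\in[1,10]$. Each vehicle has $74$ parameters. The tariff is convex and piecewise affine, and the coupling constraints are capacities together with a ramp constraint.

The rows of $B$ are $\pm\one^\top$ and the signed coordinate vectors, and $A$ is a polyhedron. Thus Thm.~\ref{th:main}(1) applies, with $S\le I/2$ and with $m$ and $L$ bounded. Suppose that the tariff is a fixed function of the load per vehicle. Then the error on the average load and the mean error on the individual schedules are both
\[
O\big(N^{-25/24}+I^{-1}\big).
\]
The vehicles may have different charging windows. The same weights serve for all convex nondecreasing tariffs and all feasible capacity and ramp levels, including those that leave no slack.

This is an asymptotic statement. The constants $N_0$ and $K$ given by our proofs grow very fast with $T$, and we claim no numerical gain on the $2000$ vehicles simulated in \cite{WJBO}.

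\section{Conclusion}

For polyhedral action sets with a common matrix, isotropic quadratic utilities and polyhedral coupling constraints, reducing a congestion game to $N$ populations chosen independently of the costs has worst-case error of order $N^{-1-1/T}$ per player, beyond the Nash--Wardrop gap. Three questions remain open here: whether the exponent of Thm.~\ref{th:main}(2) is optimal, whether the logarithms of Thm.~\ref{th:main}(3) are needed, and whether the constants can be made polynomial in $T$ for charging constraints.

\appendices

\section{Proof of Prop.~\ref{pr:nash}: SVWE is close to VNE}\label{ap:nash}

Put $d_i=x_i^*-x_i$. Adding \eqref{eq:vne} with $z=x^*$ and \eqref{eq:svwe} with $z=x$ gives
\begin{equation}\label{eq:sum}
\beta\|X-X^*\|^2+\sum_i\ip{\nabla u_i(x_i)-\nabla u_i(x_i^*)}{d_i}\le\sum_{i,t}a_{i,t}x_{i,t}d_{i,t}.
\end{equation}
All the terms on the left are nonnegative, and $0\le a_{i,t}\le C$.

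(1) Inequality \eqref{eq:sum} and the Cauchy--Schwarz inequality give
\[
\sum_i\alpha_i\|d_i\|^2\le Cm\sum_i\|d_i\|\le Cm\sqrt S\Big(\sum_i\alpha_i\|d_i\|^2\Big)^{1/2},
\]
and both bounds follow.

(2) Since $x_{i,t}d_{i,t}\le(x^*_{i,t})^2/4$, the right-hand side of \eqref{eq:sum} is at most $CIm^2/4$. \qed

\section{Proof of Lemma~\ref{lm:cones}: conic expansion}\label{ap:cones}

The \emph{active set} of a nonempty face of a polytope is the set of defining inequalities that are tight on the whole face. We use two classical results.
\begin{itemize}
\item The Brianchon--Gram identity \cite{BR}: a nonempty polytope $P$ satisfies $1_P=\sum_F(-1)^{\dim F}1_{P_F}$. The sum runs over the nonempty faces, including $P$, and the tangent cone $P_F$ is defined by the active set of $F$. If $P$ is not full-dimensional, the identity is applied in its affine hull.
\item The Euler characteristic \cite[Sec.~I.7]{Barvinok}: on the linear span of the indicators of compact convex sets, there is a linear functional equal to $1$ on the indicator of each nonempty one.
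\end{itemize}
Multiply the identity by the indicator of the closed ball of center $p$ and radius $\sqrt r$, and apply the functional. This gives
\[
1_{\{\dist^2(p,P)\le r\}}=\sum_F(-1)^{\dim F}1_{\{\dist^2(p,P_F)\le r\}} .
\]
For large $r$, we get $\sum_F(-1)^{\dim F}=1$. Subtracting the two equalities and integrating over $r>0$ yields
\begin{equation}\label{eq:dist}
\dist^2(p,P)=\sum_F(-1)^{\dim F}\dist^2(p,P_F).
\end{equation}

Now take $P=\nabla u_i(\X_i)=\{z:Bz\ge\alpha_i(By_i-b_i)\}$. The substitution $x=y_i-z/\alpha_i$ shows that
\[
h_i(p)=-\ip p{y_i}+\frac1{2\alpha_i}\big(\|p\|^2-\dist^2(p,P)\big).
\]
Let $\J_i$ be the family of the active sets of the faces of $P$. If $F$ has active set $J$, then $\dim F=T-\rank B_J$, and $P_F=v_{i,J}+\{z:B_Jz\ge0\}$ for any chosen point $v_{i,J}\in F$. So \eqref{eq:dist} gives \eqref{eq:exp}. \qed

\section{Proof of Lemma~\ref{lm:quad}: quadrature for conic splines}\label{ap:quad}

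Away from the origin, a conic spline locally depends on one variable fewer, up to a polynomial. For a unit vector $z$, let $\pi_z$ be the orthogonal projection on $z^\perp$.

\begin{lemma}\label{lm:local}
Let $\psi$ be a conic spline of degree $s$ on $\R^d$, with $d\ge1$. There are $\delta\in(0,1]$, a finite set $Z$ of unit vectors and, for each $z\in Z$, a polynomial $P_z$ of degree at most $s$ and a conic spline $\psi_z$ of degree $s$ on $z^\perp$, with the following property. For every $q\ne0$, there is $z\in Z$ such that $\psi=P_z+\psi_z\circ\pi_z$ on the closed ball of center $q$ and radius $\delta\|q\|$.
\end{lemma}
\begin{proof}
Fix a unit vector $z$. Let $\mathcal H_z$ consist of the hyperplanes of the arrangement that contain $z$. Each other hyperplane bounds an open half-space containing $z$. Let $W_z$ be the intersection of these half-spaces. It is an open convex cone, and it contains $q+rz$ for every $q$ and all large $r$.

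Each chamber $\Omega$ of $\mathcal H_z$ is invariant under translation along $z$. So $\Omega\cap W_z$ is nonempty and is a chamber of the full arrangement. Let $P_\Omega$ be the polynomial equal to $\psi$ there. Suppose that $\Omega$ and $\Omega'$ share a wall, contained in $a^\perp\in\mathcal H_z$. This wall meets $W_z$ in a set with nonempty interior in $a^\perp$. Hence $P_\Omega-P_{\Omega'}$ vanishes on $a^\perp$, together with its derivatives of order less than $s$. It is therefore a constant multiple of $\ip a\cdot^s$, and is invariant under translation along $z$.

Any two chambers are joined by a chain of adjacent ones. So, if $P_z$ is one of the $P_\Omega$, the continuous function $\psi-P_z$ is constant in $W_z$ along the lines parallel to $z$. For $q\in z^\perp$, define $\psi_z(q)=(\psi-P_z)(q+rz)$ with $r$ large. This function is $C^{s-1}$ and equals $P_\Omega-P_z$ on $\Omega\cap z^\perp$. Thus it is a conic spline, and $\psi=P_z+\psi_z\circ\pi_z$ on $W_z$.

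Finitely many $W_z$ cover the unit sphere. A Lebesgue number for this cover, together with homogeneity, provides $\delta$.
\end{proof}

We prove Lemma~\ref{lm:quad} by induction on $d$. The case $d=0$ is trivial, so let $d\ge1$. The implied constants below depend only on $\psi$.

After translation and scaling, we may assume that $\mu$ is a probability measure on $[0,1)^d$. It is then enough to construct, for each integer $k_0\ge0$, a family of $O(n)$ tests with error $O(2^{-k_0(d+s)})$, where $n=2^{k_0d}$. Put
\[
\chi=\frac1{2d},\qquad\vartheta=\frac{d-1}{d-1+s},\qquad\eps_k=2^{-k_0(d+s)-\chi|k-k_0|},\qquad t_k=\frac{2^{-ks}}{\eps_k}.
\]
For $j\ge0$, we have $t_{k_0-j}=n2^{(s+\chi)j}$ and $t_{k_0+j}=n2^{-(s-\chi)j}$.

\emph{The tree.} A half-open dyadic cube $Q$ of level $k$, that is, of side $2^{-k}$, is \emph{heavy} if $\mu(Q)t_k>1$. The tree contains $[0,1)^d$ and the $2^d$ children of each of its heavy cubes. There are at most $t_k$ heavy cubes of level $k$, so the tree is finite. The number $n_k$ of its cubes of level $k$ satisfies $n_k\le2^{kd}$. For $k>k_0$, it also satisfies $n_k\le2^dt_{k-1}=O(t_k)$.

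\emph{The tests.} For each cube $Q$ of the tree, of level $k$, we take:
\begin{itemize}
\item the functions $1_QP$, where $P$ is a monomial of degree at most $s$;
\item for each $z\in Z$, the functions $1_Q\,(f\circ\pi_z)$. Here $f$ ranges over the tests given by the induction hypothesis for $\psi_z$, the image of $\mu|_Q$ under $\pi_z$, and the accuracy $\eps_k$.
\end{itemize}

\emph{Number of tests.} The cube $Q$ contributes $O(1+(\mu(Q)t_k)^\vartheta)$ tests. By concavity, level $k$ contributes $O(n_k+n_k^{1-\vartheta}t_k^\vartheta)$. For $k>k_0$ this is $O(t_k)$, and these terms sum to $O(n)$. For $k=k_0-j$, we have $n_k\le n2^{-jd}$, so that
\[
n_k^{1-\vartheta}t_k^\vartheta\le n2^{-j\lambda},\qquad\text{where }\lambda=d(1-\vartheta)-(s+\chi)\vartheta=\frac{s-\chi(d-1)}{d-1+s}>0 .
\]
These levels also contribute $O(n)$ in total.

\emph{The error.} Let $\nu$ match the tests, and fix $q\in\R^d$. Call a cube of level $k$ \emph{far} if its distance to $q$ is at least $2^{-k}\sqrt d/\delta$, and \emph{near} otherwise. Starting from the root, subdivide every cube that is both near and heavy. The cubes where this process stops belong to the tree and partition $[0,1)^d$. Each of them, except possibly the root, has a near parent. So there are $O(1)$ of them at each level. Let $Q$ be one of them, of level $k$.

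If $Q$ is far, Lemma~\ref{lm:local} gives $z\in Z$ such that
\[
\psi(q-v)=P_z(q-v)+\psi_z(\pi_zq-\pi_zv)\quad\text{for all }v\in Q .
\]
Against $(\mu-\nu)|_Q$, the first term has integral zero. The integral of the second is at most $\eps_k$ in absolute value, by the induction hypothesis.

If $Q$ is near, it is not heavy, so $\nu(Q)=\mu(Q)\le1/t_k$. By homogeneity, $|\psi(q-v)|=O(2^{-ks})$ on $Q$. Since $\nu$ is nonnegative, the contribution of $Q$ is $O(2^{-ks}/t_k)=O(\eps_k)$.

The total error is $O(\sum_k\eps_k)=O(2^{-k_0(d+s)})$. \qed

\section{Proof of Thm.~\ref{th:weights}(1): weights for quadratic utilities}\label{ap:w1}

In this appendix and the next, the implied constants depend only on $B$. For each set $J$ of rows, define
\[
\mu_J=\sum_{i:\,J\in\J_i}\frac1{\alpha_i}\delta_{v_{i,J}},\qquad\mu^w_J=\sum_{i:\,J\in\J_i}\frac{w_i}{\alpha_i}\delta_{v_{i,J}},
\]
where $\delta_v$ is the Dirac mass at $v$. The measure $\mu_J$ has mass at most $S$, and its support has diameter at most $2L$.

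Fix an integer $n\ge1$. Apply Lemma~\ref{lm:quad} to $\mu_J$, first with $\psi_J$ and accuracy $SL^2n^{-1-2/T}$, then with each $\partial_t\psi_J$ and accuracy $SLn^{-1-1/T}$. Each application gives $O(n)$ tests. Require $\mu_J^w$ to match $\mu_J$ on these tests, for every $J$. Require also
\[
\sum_iw_i=I,\qquad\sum_iw_iy_i=\sum_iy_i,\qquad\sum_i\frac{w_i}{\alpha_i}=S .
\]
In total these are at most $K_1n$ linear equations in $w$, for a constant $K_1$. Their nonnegative solutions form a polytope, which contains $(1,\dots,1)$. A vertex $w$ of this polytope has at most $K_1n$ nonzero entries. By \eqref{eq:exp},
\[
h(p)-h^w(p)=-\frac12\sum_J\int\psi_J(p-v)\,\mathrm d(\mu_J-\mu_J^w)(v).
\]
With $n=\lfloor N/K_1\rfloor$, this identity and its gradient give the two bounds.

Finally, as $r\to\infty$, the quotients $h(-rp)/r$ and $h^w(-rp)/r$ tend to the support functions of $\Xs$ and $\sum_iw_i\X_i$ at $p$. Since $h-h^w$ is bounded, these two compact convex sets are equal. \qed

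\section{Proof of Thm.~\ref{th:weights}(2): weights for mixed utilities}\label{ap:w2}

Write $\sigma_P$ for the support function of $P$, and $B_J^+$ for the pseudoinverse of $B_J$. Write $\cone(B_J)$ for the cone generated by the rows in $J$. We use the following fact.

\smallskip
(F) \emph{Consider nonempty polytopes $P=\{x:B'x\le b'\}$ that have the same matrix and the same family of active sets. For each $\xi$, the value $\sigma_P(\xi)$ is given on all of them by one linear function of $b'$.}
\smallskip

Indeed, the vertex with active set $J$ is $(B'_J)^+b'_J$. It maximizes $\ip\xi\cdot$ if and only if $\xi\in\cone(B'_J)$, and this condition does not involve $b'$. The fact also applies to the faces with a given active set, which are obtained by adding reversed inequalities.

The \emph{type} of a player consists of the form of her utility and the family of active sets of $\X_i$. There are $O(1)$ types. Given some total orders on the players of a type, a \emph{box} is an intersection of initial segments, one for each order. Let $\zeta_i$ be $(1,b_i,y_i,1/\alpha_i)$, $(1,b_i)$ or $(1,b_i,\omega_i)$, for a quadratic, linear or logarithmic player respectively.

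\begin{lemma}\label{lm:boxes}
Each type has $O(1)$ total orders with the following property. For each $p$, the type can be partitioned into $O(1)$ boxes such that, on each box and for each $\xi$, the value $\sigma_{D_i(p)}(\xi)$ is one linear function of $\zeta_i$.
\end{lemma}
\begin{proof}
We attach $O(1)$ numbers, independent of $p$, to each player. We sort the players by each number, in both directions, breaking ties arbitrarily. Any conjunction of comparisons between these numbers and thresholds common to the type then defines a box.

\emph{Linear players.} The demand is the face with active set $J$ if and only if $\gamma_i-p$ lies in the relative interior of $\cone(B_J)$. This condition consists of $O(1)$ comparisons between $\ip a{\gamma_i}$ and $\ip ap$, for fixed vectors $a$. Fact (F) applies on the resulting box.

\emph{Quadratic players.} Let $\Pi_J$ be the orthogonal projection on $\ker B_J$, and put
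\[
z_i=B_J^+b_{i,J}+\Pi_J(y_i-p/\alpha_i).
\]
The constraints tight at $D_i(p)$ are exactly those of $J$ if and only if $z_i$ satisfies the other constraints strictly and $y_i-p/\alpha_i-z_i\in\cone(B_J)$. In that case $D_i(p)=z_i$, which is linear in $\zeta_i$. After multiplication by $\alpha_i$, these conditions are $O(1)$ comparisons between a number that depends only on $i$ and a fixed linear form in $p$.

\emph{Logarithmic players.} Let $F_i(\theta)$ be the face of $\X_i$ that maximizes $\ip{\theta\one-p}\cdot$. By the first-order conditions, and since the logarithm is strictly concave, there is exactly one $\theta>0$ for which
\begin{equation}\label{eq:slice}
F_i(\theta)\cap\{x:\one^\top x=\omega_i/\theta-1\}
\end{equation}
is nonempty. This set is then $D_i(p)$.

The players of the type have the same normal cones. So $\R$ splits into $O(1)$ points and open intervals, independent of $i$, on each of which the active set of $F_i(\theta)$ is constant and independent of $i$. For the vertex $x_{i,J}$ of $\X_i$ with active set $J$, put $\theta_{i,J}=\omega_i/(1+\one^\top x_{i,J})$. Group the players according to the pieces that contain their numbers $\theta_{i,J}$. The groups are $O(1)$ boxes. Take a player $i$ in a group, with her value $\theta$.

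Suppose that $\theta$ lies in an open interval of the partition. Then $\one^\top x$ is constant on $F_i(\theta)$, so $\theta=\theta_{i,J}$ for a vertex of this face. For every $j$ in the group, $\theta_{j,J}$ lies in the same interval. Hence $D_j(p)=F_j(\theta_{j,J})$. These faces have the same active set, and (F) applies.

Suppose that $\theta$ is a point of the partition. For $j$ in the group, the position of $x_{j,J}$ relative to the hyperplane $\one^\top x=\omega_j/\theta-1$ is given by the sign of $\theta-\theta_{j,J}$, which does not depend on $j$. A hyperplane meets the relative interior of a face exactly when it contains all its vertices or has vertices strictly on both sides. So the sets \eqref{eq:slice} are nonempty throughout the group, and they have the same active sets. Their right-hand sides are linear in $\zeta_j$, and (F) applies again.
\end{proof}

If $N\ge I$, take all $w_i=1$. Otherwise, let $k=O(1)$ be the number of orders for each type, repeating orders if necessary. Fix an integer $r\ge0$ with $2^r\le I$.

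We build a range tree. For a subset $G$ of a type, let $\mathcal F_0(G,r)=\{G\}$. For $l\ge1$, split $G$ into two consecutive halves in the $l$-th order, with sizes differing by at most one, and repeat down to depth $r$. Let $\mathcal F_l(G,r)$ be the union of the families $\mathcal F_{l-1}(G',r-j)$, over all nodes $G'$ of depth $j\le r$. It contains all these nodes, and by induction it has at most $(r+1)^l2^r$ members. For each type $V$, call the members of $\mathcal F_k(V,r)$ \emph{blocks}.

An initial segment of one order is a disjoint union of at most $r$ nodes and a subset of one leaf. By induction on the number of orders, every box is therefore a disjoint union of blocks and a remainder. The remainder is covered by at most $(r+1)^k$ blocks, each of size at most $\lceil I2^{-r}\rceil\le2I2^{-r}$.

Impose $\sum_{i\in G}w_i\zeta_i=\sum_{i\in G}\zeta_i$ for every block $G$. These are at most $K_1(r+1)^k2^r$ equations, for a constant $K_1\ge1$. Take the largest $r$ for which this number is at most $N$, and a vertex $w$ of the polytope of nonnegative solutions. It has at most $N$ nonzero entries. Each type is a block, so $\sum_iw_i=I$ and, by (F), $\sum_iw_i\X_i=\Xs$.

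Fix $p$ and a unit vector $\xi$. Split the sum $\sum_i(1-w_i)\sigma_{D_i(p)}(\xi)$ along the boxes of Lemma~\ref{lm:boxes}. The blocks contained in a box contribute zero. The part of a remainder lying in a covering block $G$ contributes at most $m\sum_{i\in G}(1+w_i)=2m|G|$ in absolute value. Hence
\[
\big|\sigma_{D(p)}(\xi)-\sigma_{D^w(p)}(\xi)\big|=O\big(M(r+1)^k2^{-r}\big)=O\big(M(\log N)^{2k}/N\big).
\]
The supremum of the left-hand side over unit vectors $\xi$ is $d_H(D(p),D^w(p))$. \qed

\section{Proof of Lemma~\ref{lm:stab}: stability}\label{ap:stab}

Consider the following list of linear forms: the coordinates, $\one^\top$, and the nonzero rows of $B$ and $E$. Their kernels cut $\R^T$ into finitely many closed cones, called cells. No form of the list changes sign on a cell. Each cell lies in an orthant, so it is generated by its extreme rays. Let $R$ be the finite set of the unit vectors of all these rays, and define
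\[
\kappa^{-1}=\min\big\{\dist(0,\conv R'):\ \emptyset\ne R'\subset R,\ 0\notin\conv R'\big\}.
\]

Let $\Phi(x,Y)=\Psi(Y)-\sum_iu_i(x_i)$, on the domain $\prod_i\X_i\times(A\cap\R^T_+)$. It is a sum of convex functions of one variable, each applied to a form of the list evaluated at $Y$ or at some $x_i$. The SVWEs of $\G'(A)$ are its minimizers subject to $\sum_ix_i-Y=0$.

Put $\xi=\sum_i\tilde x_i-\hat X$. By \eqref{eq:price}, the pair $(\tilde x,\hat X)$ minimizes $\Phi(x,Y)+\ip{\hat p}{\sum_ix_i-Y}$ on the domain. It therefore minimizes $\Phi$ subject to $\sum_ix_i-Y=\xi$.

For an SVWE $x^*$ of $\G'(A)$, put $d_0=X^*-\hat X$ and $d_i=\tilde x_i-x_i^*$ for $i\ge1$. Then $\sum_{i\ge0}d_i=\xi$. By compactness, we can choose $x^*$ to minimize $\sum_{i\ge0}\|d_i\|_1$. For each $i\ge0$, write $d_i=\sum_r\lambda_{i,r}r$ with $\lambda_{i,r}\ge0$, using only the rays of one cell that contains $d_i$. Let $R'$ be the set of rays that have a positive coefficient for some $i$. If $R'$ is empty, there is nothing to prove.

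Suppose that $0\in\conv R'$. Scaling down a vanishing convex combination gives numbers $0\le\lambda'_{i,r}\le\lambda_{i,r}$, not all zero, such that the vectors $g_i=\sum_r\lambda'_{i,r}r$ satisfy $\sum_{i\ge0}g_i=0$. Some $g_i$ is nonzero, because each cell lies in an orthant. Both $g_i$ and $d_i-g_i$ belong to the cell chosen for $d_i$. So each form of the list takes at $g_i$ a value between $0$ and its value at $d_i$.

Consider the two pairs
\[
\big((x_i^*+g_i)_{i\ge1},\,X^*-g_0\big)\qquad\text{and}\qquad\big((\tilde x_i-g_i)_{i\ge1},\,\hat X+g_0\big).
\]
In each component, the values of any form of the list at these pairs lie between its values at $(x^*,X^*)$ and $(\tilde x,\hat X)$, and they have the same sum. Thus both pairs are in the domain. By convexity, the sum of their values of $\Phi$ is at most $\Phi(x^*,X^*)+\Phi(\tilde x,\hat X)$. They satisfy the linear constraints with right-hand sides $0$ and $\xi$ respectively, so each is optimal for its problem. The first is then an SVWE for which $\sum_{i\ge0}\|d_i\|_1$ is smaller by $\sum_{i\ge0}\|g_i\|_1>0$. This contradicts the choice of $x^*$.

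Hence $0\notin\conv R'$, and
\[
\|\xi\|=\Big\|\sum_{i,r}\lambda_{i,r}r\Big\|\ge\kappa^{-1}\sum_{i,r}\lambda_{i,r}\ge\kappa^{-1}\sum_{i\ge0}\|d_i\| ,
\]
which is the claim. \qed

\section{Proof of Thm.~\ref{th:main}: approximation of VNEs}\label{ap:main}

Since $\sum_iw_i\X_i=\Xs$ meets $A$, the game $\G^w(A)$ has a feasible profile, and hence an SVWE.

(1) and (3). As $A$ is a polyhedron, $\hat x$ has a price $\hat p$, and $\hat X\in D^w(\hat p)$. By Thm.~\ref{th:weights}, there are $\tilde x_i\in D_i(\hat p)$ such that $\|\sum_i\tilde x_i-\hat X\|$ is at most $KSLN^{-1-1/T}$ in case (1), and at most $KM(\log N)^K/N$ in case (3). Lemma~\ref{lm:stab}, Prop.~\ref{pr:nash} and the triangle inequality give the bounds.

(2) Let $\eta=KSL^2N^{-1-2/T}$. For $Y\in\Xs$, define
\[
U^w(Y)=\max\Big\{\sum_iw_iu_i(z_i):\ z_i\in\X_i,\ \sum_iw_iz_i=Y\Big\},
\]
and let $U$ be the same function with all weights equal to $1$. Both are concave and upper semicontinuous. We have $h^w(p)=\max_Y\{U^w(Y)-\ip pY\}$, so biconjugation gives $U^w(Y)=\inf_p\{h^w(p)+\ip pY\}$. The same holds for $U$ and $h$. Therefore $|U-U^w|\le\eta$ on $\Xs$.

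Let $x^*$ be the SVWE of $\G'(A)$. On $\Xs\cap A$, the point $X^*$ minimizes $\Psi-U$ and the point $\hat X$ minimizes $\Psi-U^w$. Hence
\begin{equation}\label{eq:gap}
0\le(\Psi-U)(\hat X)-(\Psi-U)(X^*)\le2\eta .
\end{equation}
Let $z$ attain the maximum defining $U(\hat X)$. It is feasible in $\G'(A)$. Strong convexity of the potential and \eqref{eq:gap} give $\frac12\sum_i\alpha_i\|z_i-x_i^*\|^2\le2\eta$. By the Cauchy--Schwarz inequality, $\|\hat X-X^*\|\le2\sqrt{S\eta}$.

Suppose now that $\hat x$ has a price $\hat p$. Then $h^w(\hat p)=U^w(\hat X)-\ip{\hat p}{\hat X}$. Since $\tilde x_i$ maximizes the strongly concave function $u_i-\ip{\hat p}\cdot$ on $\X_i$,
\begin{align*}
\frac12\sum_i\alpha_i\|\tilde x_i-x_i^*\|^2&\le h(\hat p)-U(X^*)+\ip{\hat p}{X^*}\\
&\le2\eta+U(\hat X)-U(X^*)+\ip{\hat p}{X^*-\hat X}\ \le\ 2\eta .
\end{align*}
The last step uses \eqref{eq:price} and the left inequality of \eqref{eq:gap}. Both claims now follow from Prop.~\ref{pr:nash}(1) and the triangle inequality. \qed

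\section{Proof of Thm.~\ref{th:lower}: lower bounds}\label{ap:lower}

(1) We build a difference operator that detects only the points $v_{i,J}$ of Lemma~\ref{lm:cones}. We then apply it at a place where the auxiliary game has no such point.

\emph{The players.} Let $r$ be the number of rows of $B'$, and let $n$ be the least positive integer with $n^T>2^rN$. Then $n^T\le2^{T+r}N$. Let $\Gamma=\frac1{2n}\{0,\dots,n-1\}^T$, and let $I$ be any positive multiple of $n^T$. For each $g\in\Gamma$, take $I/n^T$ players with $y_i=g+(1,0,\dots,0)$.

The coordinates of the projection of a point $q$ on $\X_i$ sum to $\min\{1,\sum_t(q_t)_+\}$. Therefore, whenever $p_1\le1$,
\begin{equation}\label{eq:total}
\one^\top D(p)=I-\frac I{n^T}\sum_{g\in\Gamma}\varphi(p-g),\qquad\text{where }\varphi(q)=\Big(q_1+\sum_{t\ge2}\min\{q_t,0\}\Big)_+ .
\end{equation}
The function $\varphi$ is a conic spline of degree $1$.

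Let $\hat D$ be the total demand of the $N$ populations. By Lemma~\ref{lm:cones}, $\one^\top\hat D$ is an affine function plus a linear combination of at most $2^rN$ translates $\psi(\cdot-v)$. The functions $\psi$ belong to a finite set $\mathcal K$ of conic splines of degree $1$, determined by $B'$. Call the points $v$ \emph{centers}.

\emph{The operator.} Apply Lemma~\ref{lm:local} to each member of $\mathcal K\cup\{\varphi\}$. Let $Z$ be the union of the sets of directions, let $\delta$ be the smallest of the constants, and put $\Lambda=2|Z|/\delta$. With $\Delta_af=f(\cdot+a)-f$, define
\[
\mathcal L_\tau=\prod_{z\in Z}\Delta_{\tau z}^2\qquad(\tau>0).
\]
The value $\mathcal L_\tau f(q)$ is a combination of values of $f$ within distance $2|Z|\tau$ of $q$. The absolute values of its coefficients sum to at most $4^{|Z|}$. The operator annihilates every function that is affine along the lines parallel to some $z\in Z$. So Lemma~\ref{lm:local} gives
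\begin{equation}\label{eq:vanish}
\mathcal L_\tau\psi(q)=0\qquad\text{for }\psi\in\mathcal K\cup\{\varphi\}\text{ and }\|q\|\ge\Lambda\tau .
\end{equation}

We claim that $\mathcal L_1\varphi$ is not identically zero. For a smooth function $f$ of one variable and $t\ge2$, we have, in the sense of distributions,
\[
(\partial_t-\partial_1)\partial_t\big[f(q_1+\min\{q_t,0\})\big]=-f'(q_1)\,\delta_0(q_t).
\]
Apply this successively for $t=2,\dots,T$, and let $f$ tend to $(\cdot)_+$ locally uniformly. We obtain
\[
\partial_1^2\prod_{t\ge2}\big[(\partial_t-\partial_1)\partial_t\big]\varphi=(-1)^{T-1}\partial_1^{T-1}\delta_0\quad\text{on }\R^T .
\]
If $\mathcal L_1\varphi$ vanished, so would $\mathcal L_1\partial_1^{T-1}\delta_0$. But the Fourier transform of the latter is $(\mathrm i\xi_1)^{T-1}\prod_{z\in Z}(e^{\mathrm i\ip z\xi}-1)^2$, which is not identically zero. This proves the claim. Fix $q_0$ with $a_0=|\mathcal L_1\varphi(q_0)|>0$. By \eqref{eq:vanish}, $\|q_0\|<\Lambda$.

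\emph{A price where the demands differ.} Take $\tau=1/(10\Lambda n)$. The $n^T$ balls of radius $2\Lambda\tau=1/(5n)$ around the points of $\Gamma$ are disjoint. So one of them, around a point $g$, contains no center. Put $p_0=g+\tau q_0$. All centers and all other points of $\Gamma$ are at distance at least $\Lambda\tau$ from $p_0$.

The points used by $\mathcal L_\tau$ at $p_0$ are within $2\Lambda\tau\le1/5$ of $g$, so \eqref{eq:total} holds at each of them. By \eqref{eq:vanish} and homogeneity,
\[
\big|\mathcal L_\tau\big(\one^\top D-\one^\top\hat D\big)(p_0)\big|=In^{-T}\tau a_0 .
\]
Hence one of these points $p$ satisfies
\[
\|D(p)-\hat D(p)\|\ge\frac{a_0\,I\,n^{-T-1}}{10\Lambda\,4^{|Z|}\sqrt T}\ge2\gamma\,IN^{-1-1/T},
\]
where $\gamma>0$ depends only on $T$ and $B'$.

\emph{The costs.} Take $c(Y)=p+(Y-\hat D(p))/I$. The demands of the populations at $p$ form their SVWE, so $\hat X=\hat D(p)$. The SVWE of $\G'(A)$ satisfies $X^*=D(c(X^*))$. Since $D$ is $I$-Lipschitz, $\|D(p)-X^*\|\le\|X^*-\hat X\|$. It follows that
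\[
\|X^*-\hat X\|\ge\tfrac12\|D(p)-\hat D(p)\|\ge\gamma\,IN^{-1-1/T}.
\]
By Prop.~\ref{pr:nash}(1), $\|X-X^*\|\le CmS=1$, which proves (1).

(2) The demand of the $N$ populations is equal to a constant $Y_0$ on an open subinterval of $[0,1]$ of length at least $1/(N+1)$. Put $f(q)=I\min\{1,(1-q)_+\}$. This subinterval contains a point $p$ with $|f(p)-Y_0|\ge I/(4(N+1))\ge I/(8N)$.

Take $c(Y)=p+(Y-Y_0)/I$, so that $\hat X=Y_0$. For every $q$, each element of $D(q)$ is within $1$ of $f(q)$. Since $X^*\in D(c(X^*))$ and $f$ is $I$-Lipschitz,
\[
|f(p)-Y_0|\le2|X^*-\hat X|+1 .
\]
Prop.~\ref{pr:nash}(2) gives $|X-X^*|\le\sqrt I/2$, and the bound follows. \qed

\end{document}
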